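# Multi-Model Downlink Beamforming: Approximation Thresholds for the Sum of Inverse SINRs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-model wireless federated learning (FL), downlink beamformers are chosen to minimize the sum of the inverse signal-to-interference-plus-noise ratios (SINRs) of $K$ devices. This paper determines how closely that minimum can be approached in polynomial time. For one model, Gaussian rounding of a semidefinite program achieves the ratio $(1+o(1))\ln K$, and the ratio $(1-\epsilon)\ln K$ is NP-hard. With a second model and prescribed device groups, the ratio $O(K)$ is achievable and $K^{1-\epsilon}$ is NP-hard, although rounding still loses only a logarithmic factor. We then show that the random grouping used by round robin scheduling removes this jump when devices outnumber antennas. For arbitrary channels, one beam shared by all groups then achieves a logarithmic ratio, with the optimal leading constant when the antennas are few.

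## I. Introduction

Wireless FL can train several models at once by assigning them to device groups in round robin order [1], [2], with either the downlink [1] or the uplink [3] shared among the groups. For a shared downlink, Zhang, Dong, Liang, Afana and Ahmed [1] bound the optimality gap of training by an expression that depends on the beamformers only through the sum of inverse SINRs. They note that multicast beamforming problems are NP-hard as a family, and they compute a stationary point by projected gradient descent.

Existing guarantees for multicast beamforming mainly concern the worst device. That problem is NP-hard [4], and semidefinite relaxation approximates it within $O(K)$ for one group [5] and for several groups [6]. Used as a black box, these results give only $O(K^2)$ for the sum. For a single beam, sharp constant thresholds are known for the power means of the received amplitudes with exponents in $(-1,2)$ [7]; see [8] for related power means of subspace volumes. The sum of inverse SINRs corresponds to the exponent $-2$, where the relevant Gaussian moment diverges. These power means also contain no interference.

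This paper asks how much harder the beamforming problem of [1] becomes when a second model is added, and whether the random grouping in [1] changes the answer. We are not aware of earlier approximation or hardness bounds for this objective. For a fixed number $M$ of models and $N$ antennas, our results are as follows.

| Setting | Achievable ratio | Hard ratio |
|---|---|---|
| $M=1$ | $\ln K+\ln\ln K+O(1)$ | $(1-\epsilon)\ln K$ |
| $M\ge2$, prescribed groups | $O(K)$ | $K^{1-\epsilon}$ |
| $M\ge2$, random groups, $K\ge c_MN$ | $\ln K+O(\ln N+\ln\ln K)$ | $(1-\epsilon)\ln K$ |
| $M\ge2$, random groups, $N\ge K$ | $O(K)$ | $2^{\log^{1-\epsilon}K}$ |

The first two rows are NP-hardness results. The third assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the fourth assumes that NP has no randomized quasi-polynomial-time algorithms.

Our rounding refines the small-gain argument of [5]. The logarithmic lower bound uses the label cover subspace and random phase test of [9], [10], to which we add a lattice of perturbed channels. The near-linear lower bound combines Parvaresh–Vardy expanders [12] with local consistency, as in pebble games [13] and list assignments [14]. Tables of polynomial evaluations were used earlier for the polynomial hardness of nearest codeword problems by OpenAI and by Song (see [11]). Those results concern finite fields, and we do not use them.

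## II. System Model

### A. Multi-Model Beamforming Problem

A base station with $N$ antennas serves $K\ge2$ devices, split into $M$ groups $\mathcal K_1,\dots,\mathcal K_M$ of equal size. Device $k$ has a nonzero channel $\mathbf h_k\in\mathbb C^N$ with rational real and imaginary parts. After the power budget and noise level are absorbed into the channels, the per-frame problem $\mathcal P_{2,n}$ of [1] becomes

$$
\mathcal P:\quad f^\star=\min_{\sum_i\|\mathbf w_i\|^2\le1} f(\mathbf w),\qquad 
f(\mathbf w)=\sum_{i=1}^M\sum_{k\in\mathcal K_i}\frac{\sum_{j\ne i}|\mathbf h_k^H\mathbf w_j|^2+1}{|\mathbf h_k^H\mathbf w_i|^2}.
$$

A term with zero denominator is $+\infty$. The groups are either *prescribed* in the input or, as in [1], drawn *uniformly at random* after the channels are fixed. In both cases the algorithm sees the groups.

An algorithm has ratio $\alpha$ if it runs in randomized polynomial time and returns a feasible $\mathbf w$ with $f(\mathbf w)\le\alpha f^\star$ with probability at least $2/3$. Throughout, $M$ is fixed and implied constants may depend on it. We suppress the arbitrarily small error in solving semidefinite programs (SDPs).

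### B. Relaxation and Rounding

For $\mathbf X_i\succeq0$ with $\sum_i\operatorname{tr}\mathbf X_i\le1$, and for $k\in\mathcal K_i$, define

$$
F_k(\mathbf X)=\frac{\sum_{j\ne i}\mathbf h_k^H\mathbf X_j\mathbf h_k+1}{\mathbf h_k^H\mathbf X_i\mathbf h_k}.
$$

Let $F=\sum_kF_k$, with minimum $F^\star\le f^\star$, and let $\lambda=2+\ln K$.

**Lemma 1.** Let $F(\mathbf X)<\infty$, and let $p_k>0$ satisfy $\sum_kp_k\le1$. Draw independent $\mathbf g_i\sim\mathcal{CN}(\mathbf 0,\mathbf X_i)$, stack them into $\mathbf g$, and put $\mathbf w=\mathbf g/\|\mathbf g\|$. With probability at least $1/\lambda$,

$$
f(\mathbf w)\le\Big(1+\frac2{\ln K}\Big)\sum_kF_k(\mathbf X)\ln\frac{e\lambda}{p_k}.\tag{1}
$$

*Proof.* For $k\in\mathcal K_i$, let $s=\mathbf h_k^H\mathbf X_i\mathbf h_k$. The variable $Z_k=|\mathbf h_k^H\mathbf g_i|^2/s$ is exponential with mean one, and the $k$th term of $f(\mathbf w)$ equals

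$$
\frac{\sum_{j\ne i}|\mathbf h_k^H\mathbf g_j|^2+\|\mathbf g\|^2}{sZ_k}.
$$

Gaussian regression on $\mathbf h_k^H\mathbf g_i$ gives $\mathbb E[\|\mathbf g\|^2\mid Z_k]=aZ_k+b$, where $a,b\ge0$ and $a+b\le1$. The interference is independent of $Z_k$. Hence the conditional mean of the term is at most $F_k(\mathbf X)\max\{1,1/Z_k\}$.

The event $\mathcal E$ that $Z_k\ge p_k/\lambda$ for all $k$ has probability at least $1-1/\lambda$. For $0<\tau\le1$, we have $\mathbb E[\max\{1,1/Z_k\};Z_k\ge\tau]\le\ln(e/\tau)$. Thus $\mathbb E[f(\mathbf w);\mathcal E]$ is at most the sum in (1). By Markov's inequality, the probability that $\mathcal E$ holds and (1) fails is at most $1-2/\lambda$. ∎

Taking $p_k=1/K$ and keeping the best of $O(\lambda)$ draws loses at most the factor

$$
\alpha_K=(1+2/\ln K)\ln(e\lambda K)=\ln K+\ln\ln K+O(1).
$$

In particular, $F^\star\le f^\star\le\alpha_KF^\star$ for every $M$.

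## III. Single-Model Beamforming

For $M=1$, minimizing $F$ is an SDP, so the ratio $\alpha_K$ is achievable. To match it, we use smooth label cover. An instance is a regular graph $(V,E)$ with a map $\pi_{e,v}$ on $[R]$ for each edge $e$ and endpoint $v$. A labeling $V\to[R]$ satisfies an edge if the labels of its endpoints have equal images.

By [9], as stated in [10, Th. 2.1], for all $\xi,\gamma>0$ there are constants $R=R(\xi,\gamma)$ and $D=D(\xi)$ with the following property. It is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\xi$ fraction of the edges (NO), even under these conditions:

- Each map is at most $D$-to-one.
- At each vertex, any two distinct labels have equal images on at most a $\gamma$ fraction of the incident edges.
- Any $\beta$ fraction of the vertices induces at least a $\beta^2/2$ fraction of the edges.

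Let $U$ be the subspace of vectors $(\mathbf a_v)_{v\in V}$, $\mathbf a_v\in\mathbb C^R$, such that

$$
\sum_{r:\pi_{e,u}(r)=l}a_{u,r}=\sum_{r:\pi_{e,v}(r)=l}a_{v,r}\qquad\text{for all }e=(u,v)\text{ and all }l.
$$

We need a scale-free version of the soundness argument in [10].

**Lemma 2.** For each $\beta\in(0,1)$, there are $\xi,\gamma$ for which the following holds in the NO case. If $\mathbf a\in U$ has no zero block, then $\|\mathbf a_v\|_\infty<\beta\|\mathbf a_v\|$ for all but $\beta|V|$ vertices.

*Proof.* Suppose that the set $V'$ of exceptions is larger. Let $S_v$ and $T_v$ contain the labels $r$ for which $|a_{v,r}|/\|\mathbf a_v\|$ is at least $\beta/(4D)$ and $\beta/2$, respectively. Then $|S_v|\le16D^2/\beta^2$ and $|T_v|\le4/\beta^2$. For small $\gamma$, at least a $\beta^2/4$ fraction of the edges lie inside $V'$ and have maps that are injective on $S_u$ and $S_v$ at their two ends.

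Take such an edge, with $\|\mathbf a_u\|\ge\|\mathbf a_v\|$. The largest coordinate of $\mathbf a_u$ lies in $T_u$, and the sum over its fiber has modulus at least $\frac34\beta\|\mathbf a_u\|$. The matching sum at $v$ has the same value. In it, labels outside $S_v$ contribute at most $\frac14\beta\|\mathbf a_v\|$, and at most one label lies in $S_v$. So that fiber meets $T_v$.

Uniform labels from the sets $T_v$, $v\in V'$, therefore satisfy at least a $\beta^6/64$ fraction of the edges in expectation. This is a contradiction for $\xi=\beta^6/64$. ∎

**Proposition 1.** For $M=1$, problem $\mathcal P$ has an algorithm with ratio $\ln K+\ln\ln K+O(1)$. For every $\epsilon>0$, approximating $f^\star$ within $(1-\epsilon)\ln K$ is NP-hard, even when $N\le K^\epsilon$.

*Proof.* It remains to prove hardness. Fix a small rational $\epsilon$, and put

$$
Q=|V|^{\lceil1/\epsilon\rceil},\qquad \mathcal Z=\{z\in(\epsilon/Q)\mathbb Z[\mathrm i]:|z|\le\epsilon\}.
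$$

Use $N=R|V|$ antennas, and write $\mathbf a$ for the orthogonal projection of $\mathbf w$ onto $U$. For each $v\in V$, each $\boldsymbol\zeta,\boldsymbol\zeta'\in\{\pm1,\pm\mathrm i\}^R$ and each $z\in\mathcal Z$, create a device with

$$
\mathbf h^H\mathbf w=\boldsymbol\zeta^T\mathbf a_v+z\,\boldsymbol\zeta'^T\mathbf a_v.
$$

These channels are rational and computable in polynomial time. Since $|\mathcal Z|=(\pi+o(1))Q^2$, we have $\ln K\le(2+\epsilon+o(1))\ln Q$, and $N\le K^\epsilon$ for large $|V|$.

In the YES case, let $\mathbf a_v$ be $|V|^{-1/2}$ times the basis vector of the label of $v$. This gives

$$
f^\star\le K|V|/(1-\epsilon)^2.\tag{2}
$$

In particular, a zero channel would certify the NO case, so we may assume there is none.

For the NO case, put $\rho=\epsilon(1-\epsilon)$. If $|p|<\rho$, then $\mathcal Z$ contains all lattice points within $\epsilon^2$ of $-p$. Comparison with an integral over an annulus gives, uniformly in $p$,

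$$
\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\frac1{|p+z|^2}\ge(2-o(1))\,\epsilon^{-2}\ln Q.\tag{3}
$$

The function $\phi(y,y')=|y'|^{-2}\mathbf 1\{|y|<\rho|y'|\}$ is nonnegative and lower semicontinuous. For independent $\mathcal{CN}(0,1)$ arguments, its mean is

$$
\int_0^\infty\frac{e^{-s}(1-e^{-\rho^2s})}{s}\,ds=\ln(1+\rho^2).
$$

By the Lindeberg central limit theorem and the portmanteau theorem, there is a $\beta\le\epsilon$, independent of $R$, such that

$$
\mathbb E\,\phi(\boldsymbol\zeta^T\mathbf b,\boldsymbol\zeta'^T\mathbf b)\ge(1-\epsilon)\ln(1+\rho^2)=(1-O(\epsilon))\epsilon^2\tag{4}
$$

for every unit vector $\mathbf b$ with $\|\mathbf b\|_\infty<\beta$. Choose $\xi,\gamma$ for this $\beta$ by Lemma 2.

A zero block makes $f$ infinite. Otherwise, apply (3) with $p=\boldsymbol\zeta^T\mathbf a_v/\boldsymbol\zeta'^T\mathbf a_v$, and then apply (4). For at least $(1-\beta)|V|$ vertices, the average term of the devices at $v$ is at least $(1-O(\epsilon))\ln K/\|\mathbf a_v\|^2$. Since $\sum_v\|\mathbf a_v\|^2\le1$, the Cauchy–Schwarz inequality yields

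$$
f^\star\ge(1-O(\epsilon))K|V|\ln K.\tag{5}
$$

Comparing (2) with (5) and rescaling $\epsilon$ completes the proof. ∎

## IV. Multi-Model Beamforming with Prescribed Groups

For $M\ge2$, the relaxed objective $F$ is no longer convex. We show that inter-model interference can enforce logical implications, and that this makes the problem almost linearly hard.

### A. A Gap Problem for Implication Rules

A *rule system* consists of a finite set $\Omega$, a root $o\in\Omega$, and $T$ rules $u\to S$, each with a head $u\in\Omega$ and a set $S\subseteq\Omega$. We always include the trivial rules $u\to\{u\}$, so $|\Omega|\le T$. A set $C\ni o$ is *closed* if it meets $S$ for every rule $u\to S$ with $u\in C$. Finding a small closed set is a relative of the minimum monotone satisfying assignment problem [15].

**Lemma 3.** For every $\epsilon>0$, it is NP-hard to distinguish the following two cases.

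- YES: some closed set contains the heads of at most $T^\epsilon$ rules.
- NO: every closed set has at least $T^{1-\epsilon}$ elements.

*Proof.* We reduce from deciding whether $0\in B_1+\dots+B_n$, for given nonempty sets $B_j\subseteq\mathbb F_2^n$ of size at most seven. This problem encodes 3SAT. List the satisfying assignments of each clause, and use one coordinate for each pair of clauses and each variable they share. Both clauses write their value of that variable in that coordinate. Then pad with zeros.

*Encoding.* Fix a large integer $m$, and assume that $n$ is large. Let $\kappa$ and $q$ be the least powers of two with $\kappa\ge n^m$ and $q\ge nm\kappa$, and put $L=\kappa^m$. Find an irreducible polynomial $P$ of degree $n$ over $\mathbb F_q$, which takes deterministic polynomial time [16]. View $s\in\mathbb F_2^n$ as a polynomial of degree below $n$. For $r\in\mathbb F_q$, define

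$$
g_r(s)=\big((s^{\kappa^l}\bmod P)(r)\big)_{l=0}^{m-1}\in\mathbb F_q^m .
$$

Each $g_r$ is additive. We need two further properties.

(a) By [12, Th. 3.3], a set $S$ of at most $L$ polynomials produces at least $(q-(n-1)(\kappa-1)m)|S|$ distinct pairs $(r,g_r(s))$. This number is at least $|S|$.

(b) Any set of at most $q^m$ polynomials is separated by its values at some $d=4m$ points. Indeed, two distinct polynomials agree at fewer than $n\le\sqrt q$ points, so $d$ random points fail with probability at most $\frac12q^{2m}q^{-d/2}<1$.

A *record* is a partial map $\alpha$ from positions $(j,r)\in\{0,\dots,n\}\times\mathbb F_q$ to $\mathbb F_q^m$. We call $j$ the level of the position. A record is *legal* if it vanishes at levels $0$ and $n$ and, for each $j\ge1$, some $b\in B_j$ satisfies

$$
\alpha(j,r)=\alpha(j-1,r)+g_r(b)\quad\text{for all }r\text{ at which both values are defined}.
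$$

A *$t$-family* is a nonempty set of legal records of size at most $t$ that is closed under restriction, and in which every record of size below $t$ extends to any further position. Put $c=3d+3$.

*Claim: if a $c$-family $\mathcal F$ has fewer than $L$ records of size one, then $0\in B_1+\dots+B_n$.*

Let $D_j$ consist of those $s\in B_1+\dots+B_j$ for which the record $(j,r)\mapsto g_r(s)$ lies in $\mathcal F$ for every $r$. By (a), $|D_j|<L$. We show by induction on $j$ that each $\alpha\in\mathcal F$ with at most $d+1$ positions, all at level $j$, agrees with $r\mapsto g_r(s)$ for some $s\in D_j$. This holds for $j=0$, where $D_0=\{0\}$.

For $j\ge1$, use (b) to choose a set $R_0$ of at most $d$ points separating $D_{j-1}\cup B_j$. Extend $\alpha$ to a record $\alpha'\in\mathcal F$ that is also defined at $(j-1,r)$ and $(j,r)$ for all $r\in R_0$. By induction, a unique $s\in D_{j-1}$ matches the values of $\alpha'$ at level $j-1$. By legality, a unique $b\in B_j$ matches its differences on $R_0$.

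Now take any $r$, and extend $\alpha'$ to a record $\alpha''\in\mathcal F$ defined at $(j-1,r)$ and $(j,r)$. Its size is at most $c$, and it has at most $d+1$ positions at level $j-1$. Induction and legality apply again, and uniqueness on $R_0$ forces the same $s$ and $b$. Hence $\alpha''(j,r)=g_r(s+b)$. Since $r$ was arbitrary, $s+b\in D_j$ and $\alpha$ agrees with $s+b$. This completes the induction.

Applied to the empty record, the statement gives some $s\in D_n$. Legality makes $s$ vanish at all $q$ points, so $s=0$. This proves the claim.

*Amplification.* Put $t=m^2\ge c$. Suppose that $0\notin B_1+\dots+B_n$, and let $\mathcal F$ be a $t$-family. For $\alpha\in\mathcal F$ of size at most $t-c$, the records $\alpha'$ of size at most $c$ with $\alpha\cup\alpha'\in\mathcal F$ form a $c$-family. By the claim, at least $L$ of them have size one.

Thus there are at least $L^{t-c}$ sequences of $t-c$ single entries, repetitions allowed, whose union lies in $\mathcal F$. Each record arises from at most $t^t$ sequences. Therefore

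$$
|\mathcal F|\ge L^{t-c}/t^t\ge\kappa^{m^3-13m^2}.\tag{6}
$$

*Rules.* Let $\Omega$ be the set of legal records of size at most $t$, with the empty record as root. Include a rule $\alpha\to\{\alpha'\}$ for every restriction $\alpha'$ of $\alpha$. If $|\alpha|<t$, also include, for each new position, a rule from $\alpha$ to the set of its legal extensions to that position. The closed sets are exactly the $t$-families.

There are $\nu=(n+1)q=O(\kappa^{1+2/m})$ positions, and hence at most $(2^t+\nu)(\nu q^m+1)^t\le\kappa^{m^3+4m^2}$ rules. Add isolated elements with trivial rules until $T=\kappa^{m^3+4m^2}$, which is polynomial in $n$.

If $b_1+\dots+b_n=0$ with $b_j\in B_j$, consider the table $(j,r)\mapsto g_r(b_1+\dots+b_j)$. Its restrictions of size at most $t$ form a closed set, which contains the heads of at most $(2^t+\nu)(\nu+1)^t\le\kappa^{2m^2+2}$ rules. Together with (6), this proves the lemma for large $m$. ∎

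### B. Approximation Threshold

**Proposition 2.** For every fixed $M\ge2$ with prescribed groups, problem $\mathcal P$ has an algorithm with ratio $O(K)$. For every $\epsilon>0$, approximating $f^\star$ within $K^{1-\epsilon}$ is NP-hard.

*Proof. Algorithm.* Split the devices into $b=\lceil\log_2K\rceil$ blocks of size at most $\lceil K/b\rceil$. Enumerate the positive integer vectors $(c_1,\dots,c_b)$ with sum at most $2b$, of which there are at most $4^b\le4K^2$. For each vector, use bisection to minimize $\tau$ subject to $F_k(\mathbf X)\le c_l\tau$ for every block $l$ and every device $k$ in it. Each bisection step is an SDP.

Let $f_l$ be the contribution of block $l$ at an optimum of $\mathcal P$. The choice $c_l=\lceil bf_l/f^\star\rceil$ is among those enumerated, and it makes $\tau=f^\star/b$ feasible. So the best candidate has $F(\mathbf X)\le2\lceil K/b\rceil f^\star$. Lemma 1 then gives the ratio $O(K)$.

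*Reduction.* Take a rule system from Lemma 3 with $T\ge M$, and set

$$
K=M(2T+1),\quad \eta=\frac1{4T},\quad \Lambda=4T^2,\quad \delta=\Lambda^{-T-1},\quad A=\frac K{\eta\delta}.
$$

Use $N=2|\Omega|+M$ antennas, with basis vectors $\mathbf e_u,\mathbf e'_u$ for $u\in\Omega\cup\{*\}$ and $\mathbf e''_i$ for $3\le i\le M$. Group 1 has a root device with channel $(2T/\eta)\mathbf e_o$. For every rule $u\to S$, it also has two devices with channels

$$
A\Big(\sum_{v\in S}\mathbf e_v+\delta\mathbf e_*\pm\eta\mathbf e'_u\Big).
$$

Group 2 is the same with $\mathbf e$ and $\mathbf e'$ exchanged. Each group $i\ge3$ has $2T+1$ devices with channel $A\mathbf e''_i$. All numbers have polynomial bit length.

*YES case.* For the given closed set $C$, take

$$
\mathbf w_1=\frac1{\sqrt N}\sum_{u\in C\cup\{*\}}\mathbf e_u,\qquad 
\mathbf w_2=\frac1{\sqrt N}\sum_{u\in C\cup\{*\}}\mathbf e'_u,\qquad 
\mathbf w_i=\frac{\mathbf e''_i}{\sqrt N}\quad(i\ge3).
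$$

Interference occurs only at the four devices of a rule with head in $C$. Since $C$ is closed, the interference-to-signal ratio of each such device is at most $\eta^2$. The noise terms contribute at most $\eta^2$ at each root device, and at most $KN/(A\delta)^2\le\eta^2$ over all other devices. Hence

$$
f^\star\le\eta^2(4T^\epsilon+3).\tag{7}
$$

*NO case.* Suppose that $f(\mathbf w)\le\eta^2T$. Let $x_u,x'_u$ be the coordinates of $\mathbf w_1$ along $\mathbf e_u,\mathbf e'_u$, and let $y_u,y'_u$ be those of $\mathbf w_2$ along $\mathbf e'_u,\mathbf e_u$. Let $\mu_u\le1$ be the largest of their four moduli. The root device of group 1 gives $\mu_o\ge1/(2T^{3/2})\ge1/\Lambda$.

Fix a rule $u\to S$, and divide its channels by $A$. Its devices have signal amplitude at most

$$
\sigma=\sum_{v\in S}\mu_v+\delta+\eta\mu_u.
$$

Its two devices in group 1 receive $I\pm\eta y_u$ from $\mathbf w_2$, where $I=\sum_{v\in S}y'_v+\delta y'_*$. Each term of $f$ is at most $\eta^2T^2$, so $|I\pm\eta y_u|\le\eta T\sigma=\sigma/4$. Taking the sum and the difference gives

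$$
|I|\le\sigma/4,\qquad |y_u|\le T\sigma.\tag{8}
$$

Group 2 gives the same bounds with $x$ in place of $y$.

Assume now that $\mu_u\ge4\delta$. For the trivial rule at $u$, we have $\sigma\le\frac32\mu_u$. By (8), $|x'_u|$ and $|y'_u|$ are at most $\delta+\frac38\mu_u<\mu_u$. Therefore $\mu_u=\max\{|x_u|,|y_u|\}$, which has two consequences.

First, $|I+\eta y_u|^2+|I-\eta y_u|^2\ge2\eta^2|y_u|^2$, and likewise for $x_u$. So the devices of the trivial rule at $u$ contribute at least $\frac89\eta^2$ to $f$.

Second, for every rule $u\to S$, (8) gives $\mu_u\le T\sigma$. Since $T\eta=1/4$,

$$
\mu_u\le2T\Big(\sum_{v\in S}\mu_v+\delta\Big).\tag{9}
$$

The sets $C_j=\{u\in\Omega:\mu_u\ge\Lambda^{-j}\}$, $1\le j\le T+1$, are nested and contain $o$. Hence $C_j=C_{j+1}$ for some $j\le T$. Every $u\in C_j$ has $\mu_u\ge4\delta$. If a rule $u\to S$ had $u\in C_j$ and $S\cap C_j=\emptyset$, then $|S|\le T-1$, and (9) would give

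$$
\mu_u\le2T^2\Lambda^{-j-1}<\Lambda^{-j},
$$

a contradiction. Thus $C_j$ is closed, and $f(\mathbf w)\ge\frac89\eta^2|C_j|\ge\frac89\eta^2T^{1-\epsilon}$.

The last bound also holds when $f(\mathbf w)>\eta^2T$. Comparison with (7) gives a gap of order $K^{1-2\epsilon}$, and rescaling $\epsilon$ completes the proof. ∎

Since $F^\star\le f^\star\le\alpha_KF^\star$, the relaxed value $F^\star$ is also NP-hard to approximate within $K^{1-\epsilon}$. The hardness therefore survives the removal of the rank constraints. Replicating every device equally often only multiplies $f$ by a common factor, so the hardness also persists when $K/N$ exceeds any given constant.

## V. Multi-Model Beamforming with Random Groups

We now draw the groups as in [1], with the channels still arbitrary. We use the Chernoff bound for sampling without replacement [18]: for a fixed set $W$ of devices,

$$
\Pr\big[|W\cap\mathcal K_i|<(1-\gamma)|W|/M\big]\le e^{-\gamma^2|W|/(2M)}.\tag{10}
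$$

### A. Many Devices: Shared-Beam Design

Consider the following design.

1. Solve the SDP obtained by deleting the interference from $F$. Denote its solution by $(\mathbf Y_i)$ and its value by $G\le f^\star$.
2. Treat all $K$ devices as one group, with objective $f_1$. Round $\mathbf X=\sum_i\mathbf Y_i$ by Lemma 1, and let $\mathbf u$ be the best of $O(\lambda)$ draws.
3. Set $\mathbf w_i=\mathbf u/\sqrt M$ for all $i$.

The resulting objective is

$$
f(\mathbf w)=K(M-1)+Mf_1(\mathbf u).\tag{11}
$$

**Proposition 3.** For every fixed $M\ge2$, there is a constant $c_M$ with the following property. For any channels with $K\ge c_MN$, with probability $1-O(1/K)$ over the grouping, the shared-beam design has ratio

$$
\ln K+O(\ln N+\ln\ln K).
$$

For every $\epsilon>0$, no algorithm has ratio $(1-\epsilon)\ln K$ under random grouping, even for $N\le K^\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

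*Proof. Interference.* The comparisons between $|\mathbf h_k^H\mathbf w_i|^2$ and $|\mathbf h_k^H\mathbf w_j|^2$ are the signs of $K\binom M2$ quadratics in $2MN$ real variables. Warren's bound [17] states that $a\ge b$ polynomials of degree at most $d$ in $b$ variables have at most $(8eda/b)^b$ sign patterns. Here there are at most $(4eKM/N)^{2MN}$ patterns. Each pattern determines which beam, if any, is strictly strongest at each device.

Fix a pattern, and first assign the devices to groups independently and uniformly. By Hoeffding's inequality, the probability that at least $3K/4$ devices join the group of their strictly strongest beam is at most $e^{-K/8}$. Equal group sizes occur with probability at least $(K+1)^{-M}$. After conditioning on equal sizes and taking a union bound, the failure probability is at most

$$
(K+1)^M(4eKM/N)^{2MN}e^{-K/8}\le e^{-K/16}
$$

for large $c_M$. Outside this event, every $\mathbf w$ leaves at least $K/4$ devices with inverse SINR at least one. Hence $f^\star\ge K/4$.

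*Noise.* The sets $\{k:\mathbf h_k^H\mathbf Y\mathbf h_k<\theta\}$, with $\mathbf Y$ Hermitian, are cut out by halfspaces in $\mathbb R^{N^2}$. By Sauer's lemma, there are at most $(K+1)^{N^2+1}$ of them. Put

$$
\gamma=1/\ln K,\qquad n_0=\lceil2M\gamma^{-2}(N^2+2)\ln(K+1)\rceil.
$$

By (10), with probability at least $1-M/(K+1)$, every such set of size at least $n_0$ has at least a $(1-\gamma)/M$ fraction of its elements in each group.

For each $i$, select among all $K$ devices the $\min\{n_0,K\}$ with the smallest values of $\mathbf h_k^H\mathbf Y_i\mathbf h_k$. Let $H$ be the union of these selections, so $|H|\le Mn_0$. Each level set $W_s=\{k:1/(\mathbf h_k^H\mathbf Y_i\mathbf h_k)>s\}$ either lies in $H$ or has more than $n_0$ elements. In both cases $|W_s\setminus H|\le\frac M{1-\gamma}|W_s\cap\mathcal K_i|$. Integrating over $s>0$ gives

$$
\sum_{k\notin H}\frac1{\mathbf h_k^H\mathbf Y_i\mathbf h_k}\le\frac M{1-\gamma}\sum_{k\in\mathcal K_i}\frac1{\mathbf h_k^H\mathbf Y_i\mathbf h_k}.
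$$

Let $t_k=1/(\mathbf h_k^H\mathbf X\mathbf h_k)$. The inequality between the arithmetic and harmonic means gives $Mt_k\le\frac1M\sum_i1/(\mathbf h_k^H\mathbf Y_i\mathbf h_k)$. Also $\mathbf X\succeq\mathbf Y_i$ for all $i$. Therefore

$$
M\sum_{k\notin H}t_k\le\frac G{1-\gamma},\qquad\sum_{k\in H}t_k\le G.
$$

Apply Lemma 1 with $p_k=1/(2K)$ outside $H$ and $p_k=1/(2|H|)$ in $H$. By (11),

$$
\frac{f(\mathbf w)}{f^\star}\le4(M-1)+(1+2\gamma)\Big(\frac{\ln(2e\lambda K)}{1-\gamma}+M\ln(2e\lambda Mn_0)\Big),
$$

which is the stated ratio.

*Hardness.* Take the instance in Proposition 1, with $K_1$ devices and optimum $f_1^\star$. Replicate each device $J=M|V|$ times, so that $\ln K=(1+O(\epsilon))\ln K_1$. By (10), with probability $1-o(1)$, every group receives at least $(1-\epsilon)J/M$ copies of every device. The noise terms alone then give

$$
f(\mathbf w)\ge(1-\epsilon)\frac JM\sum_i\frac{f_1^\star}{\|\mathbf w_i\|^2}\ge(1-\epsilon)MJf_1^\star.
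$$

By (11), we also have $f^\star\le MJ(K_1+f_1^\star)$. The term $K_1$ is negligible beside the bounds (2) and (5), so their gap is preserved up to a factor $1-O(\epsilon)$. ∎

Thus the ratio is $O(\log K)$ whenever $K\ge c_MN$, and its leading constant tends to the optimal value one as $\ln N/\ln K\to0$.

### B. Many Antennas

Some condition relating $K$ and $N$ is necessary. Given an inconsistent system of $m$ rational linear equations, let $v^\star\ge1$ be the least number that an assignment must violate. For inputs of size $s$, this number cannot be approximated within $2^{\log^{1-\epsilon}s}$ unless NP has quasi-polynomial-time algorithms [19], [20].

**Proposition 4.** Fix $M\ge2$. From such a system, one can compute channels with $K=Mm(m+1)$ and $N\ge K$ such that $f^\star=\Theta(mv^\star)$ with probability $1-o(1)$ over the grouping. Consequently, the ratio $2^{\log^{1-\epsilon}K}$ is impossible in this regime unless NP has randomized quasi-polynomial-time algorithms.

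*Proof.* Homogenize the equations into forms $\ell_l(\mathbf z)$, with homogenizing coordinate $z_0$. Let $\mathbf z^\star$ be an optimal assignment with $z_0^\star=1$. By Cramer's rule, we can compute an integer $\Delta$ of polynomial bit length, and choose $\mathbf z^\star$, so that the following hold:

- $\|\mathbf z^\star\|\le\Delta$, and each nonzero $|\ell_l(\mathbf z^\star)|$ is at least $1/\Delta$.
- Every inconsistent subsystem yields an identity $z_0=\sum_lc_l\ell_l(\mathbf z)$ with $\sum_l|c_l|\le\Delta$.

Put $J=Mm$ and $\delta=1/(2\Delta^2K)$. Write a beam as $(\mathbf z,\mathbf u)$, with one coordinate $u_k$ for each device. For each equation $l$, create a bundle of $J$ devices in which device $k$ receives $(K/\delta)(\ell_l(\mathbf z)+\delta u_k)$. Add one more bundle of $J$ devices that receive $\Delta z_0$. By (10), with probability $1-o(1)$, every bundle has at least $J/(2M)$ devices in each group.

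For the upper bound, take $\mathbf w_i=\big(\mathbf z^\star/(\Delta\sqrt{2M}),\,\mathbf 1_{\mathcal K_i}/\sqrt{2K}\big)$. Devices of satisfied equations see no interference. Devices of violated equations have interference-to-signal ratio at most $4(M-1)$. The last bundle contributes at most $3MJ$, and the remaining noise terms total at most $2$. Hence $f^\star=O(Jv^\star)$.

For the lower bound, $K\ge Jv^\star$ allows us to assume $f(\mathbf w)\le K$. Write $\mathbf z_i$ for the first part of beam $i$. The last bundle forces the homogenizing coordinate of $\mathbf z_1$ to have modulus at least $1/(\Delta\sqrt K)>2\delta\Delta$. So the equations with $|\ell_l(\mathbf z_1)|<2\delta$ are consistent, and at least $v^\star$ others remain.

For each remaining equation, choose $i$ to maximize $|\ell_l(\mathbf z_i)|$. Since $|u_k|\le1$, every device of its bundle outside group $i$ has inverse SINR at least $1/9$. Thus $f(\mathbf w)\ge Jv^\star/(18M)$. ∎

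## VI. Conclusion

For the sum of inverse SINRs, the approximation threshold is $\ln K$ with one model and $K^{1-o(1)}$ with two or more models on prescribed groups. Random grouping restores a logarithmic threshold once the devices outnumber the antennas by a sufficient constant factor, and a shared beam attains it.

These are worst-case statements about the design objective of [1], and they do not bound test accuracy. The reductions in Propositions 2 and 4 use channel entries with an exponential dynamic range, so they do not rule out good performance under Rayleigh fading. For random groups with $N\ge K$, we leave a gap between $2^{\log^{1-\epsilon}K}$ and $O(K)$.

## References

[1] C. Zhang, M. Dong, B. Liang, A. Afana, and Y. Ahmed, "Multi-model wireless federated learning with downlink beamforming," arXiv:2312.13424, 2023.

[2] N. Bhuyan, S. Moharir, and G. Joshi, "Multi-model federated learning with provable guarantees," arXiv:2207.04330, 2022.

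[3] C. Zhang, M. Dong, B. Liang, A. Afana, and Y. Ahmed, "Uplink over-the-air aggregation for multi-model wireless federated learning," arXiv:2409.00978, 2024.

[4] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, 2006.

[5] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, 2007.

[6] T.-H. Chang, Z.-Q. Luo, and C.-Y. Chi, "Approximation bounds for semidefinite relaxation of max-min-fair multicast transmit beamforming problem," *IEEE Trans. Signal Process.*, 2008.

[7] F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan, "On approximability of the permanent of PSD matrices," arXiv:2404.10959, 2024.

[8] A. Peregudin, "Sharp approximation thresholds for power means of common-subspace volumes," arXiv:2610.39148, 2026.

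[9] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, 2016.

[10] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[11] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

[12] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, 2009.

[13] P. G. Kolaitis and M. Y. Vardi, "A game-theoretic approach to constraint satisfaction," in *Proc. AAAI*, 2000.

[14] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *Proc. SODA*, 2022.

[15] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi, "Minimum propositional proof length is NP-hard to linearly approximate," *J. Symb. Log.*, 2001.

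[16] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, 1990.

[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[19] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[20] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, 1998.
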